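# A Short Proof of the Variance Inequality between Spatial Monte Carlo Integration and Pseudo-Likelihood in Boltzmann Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Training a Boltzmann machine requires pair correlations that are usually too expensive to compute. Maximum pseudo-likelihood estimation (MPLE) and first-order spatial Monte Carlo integration (1-SMCI) both replace them with averages over the data. Yasuda proved that, when the data come from the model, the variance of the 1-SMCI average never exceeds that of the MPLE average. We give a shorter proof. The one-line calculation showing that the two averages are unbiased remains valid with an extra factor inserted, and one choice of that factor turns the difference of the variances into a mean square. The proof covers every graph, all couplings, and both discrete and continuous variables. We also recover the resulting asymptotic comparison of the gradient errors.

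**Keywords:** Boltzmann machine; spatial Monte Carlo integration; pseudo-likelihood; variance reduction

## 1. Introduction

The Boltzmann machine [1] is a basic Markov random field in statistical machine learning. The gradient of its log-likelihood involves a sum over all configurations of the variables, so practical learning relies on approximations, and one would like to know which approximations are more accurate.

Available methods include maximum pseudo-likelihood estimation (MPLE) [2], contrastive divergence [3], and spatial Monte Carlo integration (SMCI) [4]. Yasuda [5] proved that first-order SMCI (1-SMCI) estimates each pair correlation with no larger variance than MPLE, and deduced an asymptotic comparison of the gradient errors. Later, Yasuda and Uchizawa [6] showed that enlarging the region summed over in SMCI cannot increase the variance. Sekimoto and Yasuda [7] describe SMCI as an instance of Rao–Blackwellization [8,9].

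The proof in [5], the only published one that we know of, is also of Rao–Blackwell type. Most of it is spent showing that one estimator is a conditional expectation of the other. The contribution of this paper is a proof that skips this step and computes only the mean of the product of the two estimators. The underlying idea, orthogonality in mean square, is classical [10] (Chapter 9). As a supplement, we determine in which senses the asymptotic comparison holds.

Sections 2 and 3 define the two methods, and Section 4 states the results. Section 5 compares the proof with the earlier arguments, and Section 6 concludes. All proofs are in the appendices.

## 2. Boltzmann Machine Learning

Let $G=(V,E)$ be a finite undirected graph whose nodes carry variables $x_i\in\mathcal X\subseteq\mathbb R$. For $A\subseteq V$, we write $\boldsymbol x_A$ for the variables in $A$ and $\sum_{\boldsymbol x_A}$ for the sum over their values. For continuous $\mathcal X$, sums mean integrals and all functions are taken to be measurable. The Boltzmann machine with real couplings $w_{ij}=w_{ji}$ is

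$$
P(\boldsymbol x):=\frac1Z\exp\Big(\sum_{(i,j)\in E}w_{ij}x_ix_j\Big), \tag{1}
$$

and $\langle\cdot\rangle$ denotes expectation under $P$. We assume only that the model and its correlations exist, that is, $0<Z<\infty$ and $\langle|x_ix_j|\rangle<\infty$ for $(i,j)\in E$.

For data $\mathbf x^{(1)},\dots,\mathbf x^{(N)}$, the derivative of the average log-likelihood with respect to $w_{ij}$ is

$$
\Delta_{ij}^{\mathrm{MLE}}=\frac1N\sum_{\mu=1}^N \mathrm x_i^{(\mu)}\mathrm x_j^{(\mu)}-\langle x_ix_j\rangle. \tag{2}
$$

The last term is the expensive one. MPLE works instead with the single-site conditional means

$$
M_i(\boldsymbol x):=\frac{\sum_{x_i}x_i\,e^{U_ix_i}}{\sum_{x_i}e^{U_ix_i}},\qquad U_i:=\sum_{k:(i,k)\in E}w_{ik}x_k .
$$

With the normalization of [5], its gradient $\Delta_{ij}^{\mathrm{MPLE}}$ is Equation (2) with $\langle x_ix_j\rangle$ replaced by

$$
m_{ij}^{\mathrm{MPLE}}:=\frac1N\sum_{\mu=1}^N\rho_{ij}^{\mathrm{MPLE}}(\mathbf x^{(\mu)}),\qquad
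\rho_{ij}^{\mathrm{MPLE}}(\boldsymbol x):=\frac{x_jM_i(\boldsymbol x)+x_iM_j(\boldsymbol x)}2. \tag{3}
$$

## 3. Learning Based on First-Order Spatial Monte Carlo Integration

The 1-SMCI method [4,5] sums exactly over both ends of a link and takes the other variables from the data. Its gradient $\Delta_{ij}^{\mathrm{1SMCI}}$ is Equation (2) with $\langle x_ix_j\rangle$ replaced by

$$
m_{ij}^{\mathrm{1SMCI}}:=\frac1N\sum_{\mu=1}^N\rho_{ij}^{\mathrm{1SMCI}}(\mathbf x^{(\mu)}),\qquad
\rho_{ij}^{\mathrm{1SMCI}}(\boldsymbol x):=\frac{\sum_{x_i,x_j}x_ix_jP(\boldsymbol x)}{\sum_{x_i,x_j}P(\boldsymbol x)}. \tag{4}
$$

Factors of $P$ containing neither $x_i$ nor $x_j$ cancel in this ratio, so it is the conditional mean of $x_ix_j$ given the neighbors of the pair. In particular, $\rho_{ij}^{\mathrm{1SMCI}}$ depends on neither $x_i$ nor $x_j$.

## 4. Comparison of the Two Methods

From now on, the data points are independent draws from $P$. Both averages then have mean $\langle x_ix_j\rangle$, as Appendix A also shows. Their variances are

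$$
v_{ij}^{\bullet}:=\frac1N\Big(\big\langle(\rho_{ij}^{\bullet})^2\big\rangle-\langle x_ix_j\rangle^2\Big)\in[0,\infty],
\qquad \bullet\in\{\mathrm{MPLE},\mathrm{1SMCI}\}. \tag{5}
$$

The main result is Theorem 1 of [5], which we state with the difference made explicit.

**Theorem 1.** *For every Boltzmann machine (1), every $(i,j)\in E$, and every $N\ge1$,*

$$
v_{ij}^{\mathrm{MPLE}}
=v_{ij}^{\mathrm{1SMCI}}+\frac1N\Big\langle\big(\rho_{ij}^{\mathrm{MPLE}}-\rho_{ij}^{\mathrm{1SMCI}}\big)^2\Big\rangle
\ \ge\ v_{ij}^{\mathrm{1SMCI}}. \tag{6}
$$

Appendix A contains the proof. When the variances are finite, Equation (6) shows that they are equal only if the two estimators coincide almost surely.

We turn to the gradient errors

$$
e_{ij}^{\bullet}:=\Delta_{ij}^{\bullet}-\Delta_{ij}^{\mathrm{MLE}}=\langle x_ix_j\rangle-m_{ij}^{\bullet}.
$$

Theorem 2 of [5] compares them as $N\to\infty$ through their Gaussian approximations. This presupposes finite variances, which is automatic for bounded $\mathcal X$. We state that theorem with the remainder displayed.

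**Theorem 2.** *Let $(i,j)\in E$ and $v_{ij}^{\mathrm{MPLE}}<\infty$. There is a sequence $\delta_N\to0$ such that*

$$
\Pr\big(|e_{ij}^{\mathrm{MPLE}}|\le\varepsilon\big)\le\Pr\big(|e_{ij}^{\mathrm{1SMCI}}|\le\varepsilon\big)+\delta_N
\qquad\text{for all }\varepsilon>0. \tag{7}
$$

Appendix B derives this from Theorem 1. Because $\delta_N$ does not depend on $\varepsilon$, the result covers tolerances of order $N^{-1/2}$, the typical size of the errors.

The remainder cannot be removed for all $\varepsilon$ at once, even for large $N$. Take $\mathcal X=\{-1,+1\}$ and the path 1–2–3–4, with $w_{23}=0$ and $\tanh w_{12}=\tanh w_{34}=\alpha\neq0$. Then

$$
\langle x_2x_3\rangle=0,\qquad
\rho_{23}^{\mathrm{MPLE}}=\frac\alpha2(x_1x_3+x_2x_4),\qquad
\rho_{23}^{\mathrm{1SMCI}}=\alpha^2x_1x_4 .
$$

For every odd $N$ we have $|e_{23}^{\mathrm{1SMCI}}|\ge\alpha^2/N$, whereas $e_{23}^{\mathrm{MPLE}}=0$ with positive probability.

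For a fixed tolerance and bounded variables, the remainder can be removed.

**Proposition 1.** *Let $\mathcal X$ be bounded, and fix $(i,j)\in E$ and $\varepsilon>0$. For all sufficiently large $N$,*

$$
\Pr\big(|e_{ij}^{\mathrm{MPLE}}|\le\varepsilon\big)\le\Pr\big(|e_{ij}^{\mathrm{1SMCI}}|\le\varepsilon\big).
$$

This supplement goes beyond what the Gaussian approximation in [5] yields. It is proved in Appendix C and is not used for either theorem.

## 5. Comparison with Other Proofs

Here and in the appendices, we fix a link $(i,j)$ and write

$$
a:=\rho_{ij}^{\mathrm{MPLE}},\qquad b:=\rho_{ij}^{\mathrm{1SMCI}}.
$$

After noting unbiasedness, [5] proves the variance inequality in four steps:

1. It rewrites $\langle a^2\rangle$ by conditioning on the neighbors of the pair.
2. It factorizes the two-site conditional distribution in two different orders.
3. It uses both factorizations to identify $b$ with the conditional mean of $a$.
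4. It substitutes this into $\langle b^2\rangle$ and uses the nonnegativity of a conditional variance.

General theory can compress this argument: the tower property of conditional expectations gives steps 2 and 3, and the conditional Jensen inequality or the law of total variance gives the rest. That version still identifies a conditional mean first and then applies a variance-reduction theorem to it.

Appendix A needs neither stage. It uses the single scalar equality $\langle ab\rangle=\langle b^2\rangle$, which comes from the same line as unbiasedness, and then expands a square. That line is the standard defining property of a conditional expectation, and the expansion is the Pythagorean identity [10]. Neither tool is new. The saving comes from comparing each estimator directly with $x_ix_j$, so that no conditional average is ever taken of another.

The nested-region theorem of [6] does not by itself give Theorem 1. It shows that $x_jM_i$ and $x_iM_j$ each have variance at least that of $b$, but an average of two variables can have smaller variance than both. The equality used here is linear, so it passes to the average.

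## 6. Conclusions

The variance inequality between MPLE and 1-SMCI follows from the calculation that proves unbiasedness and the expansion of one square. The calculation does not depend on the form of the energy, so it also applies with bias terms or higher-order interactions, provided $M_i$ denotes the corresponding conditional mean.

As in [5], the results concern individual components of the gradient at the generating parameters. They do not compare the learned parameters themselves, and they do not decide whether 1-SMCI learning is a convex problem.

## Appendix A. Proof of Theorem 1

For $A=\{i\}$, $\{j\}$, or $\{i,j\}$, put

$$
\rho_A:=\frac{\sum_{\boldsymbol x_A}x_ix_jP(\boldsymbol x)}{\sum_{\boldsymbol x_A}P(\boldsymbol x)} .
$$

After common factors are canceled, Equations (3) and (4) read $a=\frac12(\rho_{\{i\}}+\rho_{\{j\}})$ and $b=\rho_{\{i,j\}}$.

Let $g$ be a bounded function that depends on neither $x_i$ nor $x_j$. Summing over $\boldsymbol x_A$ first cancels the denominator of $\rho_A$:

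$$
\langle g\rho_A\rangle
=\sum_{\boldsymbol x_{V\setminus A}}g\,\rho_A\sum_{\boldsymbol x_A}P(\boldsymbol x)
=\langle g\,x_ix_j\rangle,
\qquad\text{hence}\qquad
\langle ga\rangle=\langle gb\rangle=\langle g\,x_ix_j\rangle. \tag{A1}
$$

The choice $g=1$ gives unbiasedness. If $\mathcal X$ is bounded, we may also choose $g=b$. Then $\langle ab\rangle=\langle b^2\rangle$, and so

$$
\langle a^2\rangle=\langle b^2\rangle+\langle(a-b)^2\rangle. \tag{A2}
$$

Subtracting $\langle x_ix_j\rangle^2$ and dividing by $N$ gives Equation (6).

*Unbounded $\mathcal X$.* Equation (A1) still holds by Fubini's theorem, since $\langle|\rho_A|\rangle\le\langle|x_ix_j|\rangle<\infty$. If $\langle a^2\rangle=\infty$, both sides of (A2) are infinite, because $a^2\le2b^2+2(a-b)^2$. Otherwise take $g=b\,\mathbf 1\{|b|\le K\}$. Then $\langle ga\rangle=\langle g^2\rangle$, so $\langle a^2\rangle=\langle g^2\rangle+\langle(a-g)^2\rangle$. As $K\to\infty$, monotone convergence gives $\langle b^2\rangle\le\langle a^2\rangle$. Dominated convergence, with bound $(|a|+|b|)^2$, then gives (A2). ∎

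## Appendix B. Proof of Theorem 2

As in [5], we combine Theorem 1 with the central limit theorem. We omit the subscript $ij$. If $v^{\mathrm{1SMCI}}=0$, then $e^{\mathrm{1SMCI}}=0$ almost surely, and we take $\delta_N=0$.

Otherwise $0<v^{\mathrm{1SMCI}}\le v^{\mathrm{MPLE}}<\infty$. Let $F_N$ and $H_N$ be the distribution functions of $|e^{\mathrm{MPLE}}|/\sqrt{v^{\mathrm{MPLE}}}$ and $|e^{\mathrm{1SMCI}}|/\sqrt{v^{\mathrm{1SMCI}}}$. By the central limit theorem, both converge to the distribution function of the absolute value of a standard Gaussian.

Convergence of distribution functions to a continuous distribution function is uniform [11] (Lemma 2.11). Thus $\delta_N:=\sup_t|F_N(t)-H_N(t)|\to0$, and for every $\varepsilon>0$,

$$
F_N\Big(\frac{\varepsilon}{\sqrt{v^{\mathrm{MPLE}}}}\Big)
\le F_N\Big(\frac{\varepsilon}{\sqrt{v^{\mathrm{1SMCI}}}}\Big)
\le H_N\Big(\frac{\varepsilon}{\sqrt{v^{\mathrm{1SMCI}}}}\Big)+\delta_N .
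$$

This is Equation (7). ∎

## Appendix C. Proof of Proposition 1

We use the following case of Cramér's theorem [12] (Section 2.2.1). If $Y_1,Y_2,\dots$ are bounded and i.i.d., $\mathrm E[Y_1]<c$, and $\Pr(Y_1>c)>0$, then

$$
\lim_{N\to\infty}\Pr\Big(\frac1N\sum_{\mu=1}^NY_\mu>c\Big)^{1/N}=\inf_{t\ge0}\mathrm E\big[e^{t(Y_1-c)}\big]. \tag{A3}
$$

Put $c:=\langle x_ix_j\rangle+\varepsilon$. It suffices to show that

$$
\Pr(m_{ij}^{\mathrm{1SMCI}}>c)\le\Pr(m_{ij}^{\mathrm{MPLE}}>c)\qquad\text{for all large }N, \tag{A4}
$$

because the same argument applied to $-a$ and $-b$ handles the lower tails. If $a=b$ almost surely or $b\le c$ almost surely, (A4) is immediate, so assume neither holds.

Taking $g=\mathbf 1\{b>c\}$ in (A1) gives $\langle g(a-c)\rangle=\langle g(b-c)\rangle>0$. Hence $a>c$ with positive probability, and $\phi(t):=\langle e^{t(a-c)}\rangle$ tends to infinity as $t\to\infty$. Since $\phi'(0)=-\varepsilon<0$, the minimum of $\phi$ on $[0,\infty)$ is attained at some $\tau>0$.

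Now take $g=e^{\tau(b-c)}$. Since $e^u>1+u$ for $u\ne0$, Equation (A1) gives

$$
\phi(\tau)=\big\langle g\,e^{\tau(a-b)}\big\rangle>\langle g\rangle+\tau\langle g(a-b)\rangle=\langle g\rangle .
$$

By Markov's inequality and independence, $\Pr(m_{ij}^{\mathrm{1SMCI}}>c)\le\langle g\rangle^N$. By (A3), $\Pr(m_{ij}^{\mathrm{MPLE}}>c)^{1/N}\to\phi(\tau)>\langle g\rangle$. Together these prove (A4). ∎
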